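# The Price of Avoiding Negative Transfer in Multi-armed Bandits with a Finite Set of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that reuses its experience should not do worse than one that starts afresh. For bandit tasks drawn from a finite set of models, Azar, Lazaric and Brunskill (2013) make this precise: with high probability, no suboptimal arm is pulled more often than the UCB bound allows. We determine how small the regret can be under this guarantee. We prove a finite-time lower bound for every set of models, which can exceed the Graves–Lai bound by an arbitrary factor. With a constant-factor slack in the guarantee, one algorithm matches its leading term within a factor $O(\log K)$, where $K$ is the number of arms, and this factor is unavoidable. The same leading term is attainable when the models must be learned from earlier tasks.

## 1 Introduction

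Transfer is meant to make new tasks cheaper, but prior knowledge can also mislead. A transfer method is therefore judged both by what it gains and by whether it can ever lose.

Azar et al. (2013) study both aspects for a sequence of bandit tasks drawn from a finite set $\Theta$. Their algorithm *mUCB* knows $\Theta$ and plays the best arm of the most optimistic plausible model. Their algorithm *tUCB* estimates $\Theta$ across tasks and approaches *mUCB*. Their protection against negative transfer is a high-probability bound of order $\log n/\Delta_i^2$ on the pulls of each suboptimal arm. They ask whether optimism is optimal, and whether early tasks should be sacrificed to identify the models.

It is now known that optimism can be far from asymptotically optimal (Lattimore and Szepesvári, 2017). On the other hand, asymptotically optimal algorithms can be much worse than *UCB* at a given horizon (Jun and Zhang, 2020). Algorithms that retain the *UCB* guarantee have been proved optimal only for special model sets (Tirinzoni et al., 2020). Sec. E discusses this literature.

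In this paper we keep the guarantee and ask how far the regret can be reduced. The answer is a covering program in which the evidence against a model counts only up to the number of pulls that *this model* would tolerate (Sec. 3.1). Its constraints are revealed gradually, so the learner faces an online covering problem. This leads to an algorithm that loses a factor $\log K$ (Sec. 3.2) and to a matching lower bound (Sec. 3.3). We then show that one visit to each model provides enough information for transfer (Sec. 4). Finally, we evaluate the program on the benchmark of Azar et al. (Sec. 5).

## 2 Preliminaries

There are $K\ge2$ arms. A model $\theta$ is a vector of means $\mu_i(\theta)\in[0,1]$, and rewards are Gaussian with unit variance. The set $\Theta$ contains $m$ models, each with a unique best arm $i_*(\theta)$ of value $\mu_*(\theta)$. The arm gaps and model gaps are
$$\Delta_i(\theta)=\mu_*(\theta)-\mu_i(\theta),\qquad \Gamma_i(\theta,\lambda)=|\mu_i(\theta)-\mu_i(\lambda)|.$$

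A task lasts $n\ge100$ steps, and $T_{i,t}$ counts the pulls of arm $i$ up to step $t$. The regret is $R_n(\theta)=\sum_i\Delta_i(\theta)\,\mathbb E_\theta T_{i,n}$. We write
$$L=\log(n/3),\qquad H(\theta)=\sum_{i\ne i_*(\theta)}\frac1{\Delta_i(\theta)},\qquad G(\theta)=\sum_{i\ne i_*(\theta)}\frac1{\Delta_i(\theta)^2}.$$
The regret of *UCB* is $O(H(\theta)L)$. We use $\|x\|_y^2=\sum_iy_ix_i^2$ and $1/0=\infty$. The notation $O(\cdot)$ hides only universal constants. Throughout, $A\ge8$.

**Definition 1.** An algorithm is *$A$-safe* on $\Theta$ if, for every $\theta\in\Theta$,
$$\mathbb P_\theta\big(T_{i,n}\le AL/\Delta_i(\theta)^2\ \text{ for all } i\big)\ge1-1/n .$$

This is the type of guarantee in Corollary 1 of Azar et al., with their choice $\delta=1/n$. For $m,K\le n$, both *UCB* and *mUCB* are $O(1)$-safe once their confidence widths are scaled to unit variance. The definition restricts performance only, and says nothing about how arms are chosen.

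In the transfer problem the learner faces $J$ tasks drawn independently from a distribution $\rho$ on $\Theta$, and is not told their identities. It is *$A$-safe in an episode* if Definition 1 holds conditionally on the task of that episode. The probability includes the randomness of earlier episodes.

## 3 Safe Bandits with Finite Models

### 3.1 The Lower Bound

Let $\Lambda\subseteq[0,1]^K$, and let $\theta$ have a unique best arm $i_*$. The *alternatives* to $\theta$ are the models $\lambda\in\Lambda$ with
$$AL\big(G(\theta)+\Delta_{i_*}(\lambda)^{-2}\big)<n .$$
For a fixed finite set and large $n$, these are exactly the models in which $i_*$ is suboptimal.

**Definition 2.** The *safe complexity* $c_A(\theta,\Lambda)$ is the minimum of $\sum_{i\ne i_*}\eta_i\Delta_i(\theta)$ over $\eta_i\ge0$, with $\eta_{i_*}=\infty$, subject to
$$\sum_{i=1}^K\min\Big\{\eta_i,\frac{A}{\Delta_i(\lambda)^2}\Big\}\,\Gamma_i(\theta,\lambda)^2\ \ge\ 2\qquad\text{for every alternative }\lambda. \tag{1}$$
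We abbreviate $c_A(\theta)=c_A(\theta,\Theta)$.

The complexity is nonincreasing in $A$ and is at most $2H(\theta)$. The next two theorems are proved in Sec. B.

**Theorem 1.** Every $A$-safe algorithm satisfies $R_n(\theta)\ge c_A(\theta)\,L$ for every $\theta\in\Theta$.

The leading constant is attained if $A$ is relaxed by a factor $1+O(A^{-1/2})$.

**Theorem 2.** Fix $A$, put $A^+=(\sqrt A+4)^2$, and let $n\to\infty$.

(i) Let $\Theta$ and $\theta\in\Theta$ vary with $n$, subject to $\log m=o(L)$ and $n\ge AL^2G(\theta)$. There is an algorithm, depending on $\theta$, that is $A^+$-safe on $\Theta$ and has
$$R_n(\theta)\le(1+o(1))\,c_A(\theta)L+O(AH(\theta)).$$

(ii) If $\Theta$ is fixed, a single $A^+$-safe algorithm has $R_n(\theta)\le(c_A(\theta)+o(1))L$ for all $\theta\in\Theta$.

**Remark (comparison to Graves–Lai).** Removing the caps in (1) gives the program of Graves and Lai (1997). The two values can be arbitrarily far apart for every $A$. For $0<\Delta\le1/2$ and $n>2AL/\Delta^2$, take the two models
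$$\theta=\big(\tfrac12,\ \tfrac12-\Delta\big),\qquad \lambda=\big(\tfrac12-\Delta/\sqrt A,\ \tfrac12+\Delta\big).$$
The Graves–Lai constant is zero, and bounded expected regret is possible (Lattimore and Munos, 2014). But the first arm contributes at most $1$ to (1), so $c_A(\theta)\ge1/(4\Delta)$. Hence no $A$-safe algorithm improves on *UCB* here by more than a universal factor. With two arms, safety is simply a high-probability bound on the regret.

### 3.2 The *coverUCB* Algorithm

Theorem 2(i) needs the target model in advance, and the convergence in Theorem 2(ii) depends on $\Theta$. We now give an algorithm with a uniform bound.

It takes a compact set $\Lambda$ containing the true model $\theta$. It also takes an estimator $\hat\theta=(\hat\mu_i)_i$ such that, with $T$ the current vector of pull counts,
$$\mathbb P_\theta\big(\|\hat\theta-\theta\|_T^2>z\text{ at some step}\big)\le Me^{-z/8}\quad\text{for all }z>0. \tag{2}$$
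Maximum likelihood over $\Theta$ satisfies (2) with $M=m$. The empirical means satisfy it with $M=(2\log_2n+3)^K$ (Lemmas 2 and 3).

> **Figure 1: the *coverUCB* algorithm.**
>
> Set $\beta=24\log n$, $d=8\log(ML)$, $a=48A$ and $Z=0$. Pull each arm once.
>
> At each later step, let $\lambda$ maximize $\mu_*$ over $\{\lambda\in\Lambda:\|\lambda-\hat\theta\|_T^2\le\beta\}$. If this set is empty, pull any arm. Otherwise compute
> $$\hat g_i=(\mu_*(\lambda)-\hat\mu_i)_+,\qquad w_i=\sqrt{d/T_i},\qquad \hat\Delta_i=\max_j(\hat\mu_j-w_j)-(\hat\mu_i+w_i).$$
> Call arm $i$ *open* if $T_i\hat g_i^2<a\beta$, and *closed* otherwise. Use the first rule that applies.
>
> 1. Pull an arm with $T_i\hat g_i^2<ad$.
> 2. Pull the least pulled of the open arms with $\hat\Delta_i\le w_i$.
> 3. Pull an open arm with $T_i\hat\Delta_i<Z/K$.
> 4. Draw an open arm with probability proportional to $T_i(\mu_i(\lambda)-\hat\mu_i)^2/\hat\Delta_i$, or arbitrarily if all these weights vanish. Pull it and add $\hat\Delta_i$ to $Z$.

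Like *mUCB*, the algorithm selects the most optimistic plausible model. It then tries to refute that model cheaply, using any arm that is still safe to pull. Rules 1 and 2 provide rough estimates of the model gaps and arm gaps. Rules 3 and 4 adapt the multiplicative updates used for online covering (Alon et al., 2009; Buchbinder and Naor, 2009).

### 3.3 Regret Analysis of *coverUCB*

The next two theorems are proved in Sec. C.

**Theorem 3.** Let $\theta\in\Lambda$ have a unique best arm, and let (2) hold with $1\le M\le n$. With probability at least $1-n^{-2}$, *coverUCB* has $T_{i,n}\le54A\beta/\Delta_i(\theta)^2$ for all $i$. In particular, it is $O(A)$-safe. If $n\ge2ALG(\theta)$, then
$$R_n(\theta)=O\Big(c_A(\theta,\Lambda)\,L\,\log\min\{K,AL\}+A\,H(\theta)\log(ML)\Big).$$

For $\Lambda=\Theta$, the second term is of order $AH(\theta)(\log m+\log\log n)$, however close the models are to one another. The logarithmic factor in the first term cannot be removed, even with a much larger safety constant.

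**Theorem 4.** Let $k\ge1$, $B\ge8$ and $n\ge4BL\,(256\cdot4^kB^3L)^k$. There is a set $\Theta$ with $K=2^k+2$ arms and $m<2K$ models with the following property. For every $B$-safe algorithm, some $\theta\in\Theta$ satisfies
$$c_8(\theta)\le3,\qquad H(\theta)\le6K,\qquad R_n(\theta)\ge kL/4 .$$

**Remark (tightness).** For fixed $B$ and large $n$, Theorem 4 applies whenever $K\le\sqrt L$. In this range the second term of Theorem 3, with $A=8$, is $o(L)$. Thus the factor in the first term can be neither $o(\log K)$ nor $o(\log\log n)$. By Theorem 2(i), each hard model separately admits a $47$-safe algorithm with regret at most $(3+o(1))L$. The factor is therefore the cost of serving all models with one algorithm.

## 4 Safe Transfer with Unknown Models

Suppose that the learner knows only a number $\rho_0>0$ with $\rho(\theta)\ge\rho_0$ for all $\theta\in\Theta$. Put
$$M=(2\log_2n+3)^K,\qquad \beta=24\log n,\qquad J_0=\lceil\rho_0^{-1}\log(2n/\rho_0)\rceil.$$

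> **Figure 2: transfer with *coverUCB*.**
>
> In episodes $j\le J_0$, run *UCB* with index $\hat\mu_i+(1+6\sqrt A)\sqrt{\beta/T_i}$. Store the final empirical means $\hat\theta^j$ and counts $T^j$.
>
> In later episodes, run *coverUCB* with parameter $9A$, the empirical means as estimator, and
> $$\Lambda=\bigcup_{j\le J_0}\big\{\lambda\in[0,1]^K:\|\lambda-\hat\theta^j\|_{T^j}^2\le\beta\big\}.$$
> If $M>n$, instead run *UCB* with index $\hat\mu_i+\sqrt{\beta/T_i}$ in all episodes.

**Theorem 5.**

(i) A learner that is $A$-safe in every episode has expected total regret at least $JL\sum_\theta\rho(\theta)c_A(\theta)$, even if it knows $\Theta$ and $\rho$.

(ii) Suppose that $n\ge2(J_0+1)$ and $n\ge100A\beta G(\theta)$ for all $\theta\in\Theta$. The learner of Fig. 2 is $O(A)$-safe in every episode. In each episode $j>J_0$, its expected regret given the task $\theta$ is
$$O\big(c_A(\theta)\,L\log K+AKH(\theta)\log L\big).$$

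The proof is in Sec. D.

**Remark (identification versus transfer).** A safe learner can use a model only at the resolution allowed by the caps in (1). One slightly more exploratory visit already measures the model at that resolution. Consequently, even free and exact identification cannot improve the leading term of later $A$-safe episodes over Fig. 2 by more than $O(\log K)$.

**Remark (comparison to *tUCB*).** Theorem 5 requires neither linearly independent means nor knowledge of $m$. Its initial phase depends only on $\rho_0$ and $\log n$. The moment estimates of *tUCB* are analyzed after a number of episodes that grows with $m^5K^6$ and with inverse powers of spectral gaps.

## 5 A Numerical Example

Consider the five models in Table 1 of Azar et al., with Gaussian rewards and large $n$. By (1), $c_8(\theta)=0$ whenever $\Gamma_{i_*}(\theta,\lambda)/\Delta_{i_*}(\lambda)\ge1/2$ for all alternatives $\lambda$. This ratio is at least $1$ for alternatives of lower value. For those of higher value it is as follows.

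| Task | Ratios against models of higher value | $c_8$ | Regret of *mUCB* |
|---|---|---|---|
| $\theta_1$ | $0.30/0.35$ | $0$ | $\ge4.6L$ |
| $\theta_2$ | $0.14/0.15,\ \ 0.39/0.45$ | $0$ | $\ge4.5L$ |
| $\theta_4$ | $0.175/0.35,\ \ 0.175/0.34,\ \ 0.375/0.60$ | $0$ | $\ge2L$ |

For the last column, note that *mUCB* pulls only arm 5 until it discards $\theta_5$. This happens with probability at most $1/n$ under $\theta_5$, and at least $1-1/n$ under the listed models. Lemma 1 then gives regret at least $2L\Delta_5(\theta)/\Gamma_5(\theta,\theta_5)^2$.

On these three tasks, *coverUCB* reduces the regret from order $\log n$ to $O(\log\log n)$ and remains $O(1)$-safe.

## 6 Conclusions and Open Questions

The program (1) measures how much a finite set of models can help a learner that must keep the *UCB* guarantee. Selecting the most optimistic model is compatible with attaining this limit. The loss in *mUCB* comes from always playing that model's best arm and testing each arm separately.

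*The safety constant.* Our upper bounds use a larger constant than the algorithms they compete with: $(\sqrt A+4)^2$ in Theorem 2, and $O(A)$ in Theorems 3 and 5. We have not determined the optimum at exactly the same constant.

*Weaker guarantees.* For $K>2$, one could require only that the total regret respect the *UCB* bound with high probability. The optimal regret under that requirement remains open.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $K,\ m,\ n,\ J$ | Numbers of arms, models, steps and episodes |
| $L$ | $\log(n/3)$ |
| $H,\ G$ | Sums of inverse gaps and of inverse squared gaps |
| $c_A$ | Safe complexity |
| $T$ | Current vector of pull counts |
| $\ell(\lambda)$ | Log-likelihood of the rewards seen so far under $\lambda$ |
| $\beta,\ d$ | Squared radii at high and low confidence |

When $\theta$ is fixed, we relabel the arms so that $i_*(\theta)=1$. We then write $\Delta_i$, $H$, $G$ for its quantities, and $\Gamma_i=\Gamma_i(\theta,\lambda)$.

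## B Proofs of Section 3.1

For stopping times, the history includes the algorithm's internal randomness. The next arm is therefore known at the time of stopping.

**Lemma 1.** Let $\tau\le n$ be a stopping time, and let $E$ be an event determined at time $\tau$. If $\mathbb P_\theta(E)\ge1-1/n$ and $\mathbb P_\lambda(E)\le1/n$, then $\sum_i\mathbb E_\theta[T_{i,\tau}]\,\Gamma_i^2\ge2L$.

**Lemma 2.** For any algorithm, any $\lambda$, and $z>2b\ge0$,
$$\mathbb P_\theta\big(\text{at some step, }\ell(\lambda)\ge\ell(\theta)-b\text{ and }\|\lambda-\theta\|_T^2\ge z\big)\le e^{-(z-2b)^2/(8z)} .$$

**Lemma 3.** The empirical means satisfy (2) with $M=(2\log_2n+3)^K$.

**Lemma 4.** The minimum in Definition 2 is attained and is at most $2H$. Every optimal $\eta$ has $\eta_i\le4A/\Delta_i^2$. For every alternative $\lambda$ with $\mu_*(\lambda)\ge\mu_*(\theta)$, it also satisfies
$$\sum_i\min\{\eta_i,4A/g_i^2\}\,\Gamma_i^2\ge2,\qquad\text{where } g_i=\mu_*(\lambda)-\mu_i(\theta).$$

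*Proof of Lemma 1.* The divergence between the laws of the stopped histories is $\frac12\sum_i\mathbb E_\theta[T_{i,\tau}]\Gamma_i^2$. It is at least the binary divergence between $\mathbb P_\theta(E)$ and $\mathbb P_\lambda(E)$ (Kaufmann et al., 2016, Lemma 1). The latter is at least $(1-2/n)\log(n-1)\ge L$. ∎

*Proof of Lemma 2.* Under $\theta$, a pull of arm $i$ adds to $\ell(\lambda)-\ell(\theta)$ a Gaussian variable of mean $-\Gamma_i^2/2$ and variance $\Gamma_i^2$. Hence
$$\exp\big(s(\ell(\lambda)-\ell(\theta))+s(1-s)\|\lambda-\theta\|_T^2/2\big)$$
is a martingale of mean one. Apply Ville's inequality with $s=(z-2b)/(2z)$. ∎

*Proof of Lemma 3.* Draw the rewards of each arm in advance, and let $\hat\mu_{i,s}$ average the first $s$ rewards of arm $i$. Put $Y_i=\max_{s\le n}s(\hat\mu_{i,s}-\mu_i(\theta))^2$. The Gaussian maximal inequality on dyadic blocks gives $\mathbb P(Y_i>z)\le2(\log_2n+1)e^{-z/4}$. Integrating, $\mathbb Ee^{Y_i/8}\le2\log_2n+3$. The $Y_i$ are independent and $\|\hat\theta-\theta\|_T^2\le\sum_iY_i$, so Markov's inequality gives the claim. ∎

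*Proof of Lemma 4.* If $\mu_*(\lambda)<\mu_*(\theta)$, then $\Gamma_1\ge\Delta_1(\lambda)$. Arm 1 alone then contributes at least $A$ to (1), for every $\eta$.

Suppose instead that $\mu_*(\lambda)\ge\mu_*(\theta)$, so that $g_i\ge\Delta_i$. An optimal arm $i\neq1$ of $\lambda$ has no cap and has $\Gamma_i\ge\Delta_i$. Thus $\eta_i=2/\Delta_i^2$ is feasible. The feasible set is closed and the costs are positive, so the minimum is attained and is at most $2H$.

Now insert $4A/g_i^2$ as a third entry in each minimum of (1). If this changes term $i$, then $\Delta_i(\lambda)<g_i/2$. It follows that $\Gamma_i\ge g_i-\Delta_i(\lambda)>g_i/2$, so the new term exceeds $A$. The constraint therefore still holds, which proves the displayed inequality.

Finally, $4A/g_i^2\le4A/\Delta_i^2$, so truncating $\eta_i$ at $4A/\Delta_i^2$ preserves feasibility. An optimal $\eta$ cannot exceed this value. ∎

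*Proof of Theorem 1.* Fix an alternative $\lambda$. Stop just before the first pull that would make some count exceed $AL/\Delta_i(\lambda)^2$, or at time $n$ if there is none. Call this time $\tau$, and let $E=\{\tau<n\}$.

Safety at $\lambda$ gives $\mathbb P_\lambda(E)\le1/n$. Safety at $\theta$ gives, with probability at least $1-1/n$,
$$T_{1,n}\ge n-ALG>AL/\Delta_1(\lambda)^2,$$
which implies $E$. So Lemma 1 applies. Moreover,
$$\mathbb E_\theta T_{i,\tau}\le\min\{\mathbb E_\theta T_{i,n},\ AL/\Delta_i(\lambda)^2\}.$$
Hence $\eta_i=\mathbb E_\theta T_{i,n}/L$, for $i\neq1$, satisfies (1) for every alternative. Its cost is $R_n(\theta)/L$. ∎

*Proof of Theorem 2.* Put $b=\log(2mn)$ and $b'=(\sqrt b+2\sqrt{\log(mL)})^2$. Both equal $(1+o(1))L$.

The algorithm is given a target $\tilde\theta\in\Theta$ and an optimal solution $\eta$ for $c_A(\tilde\theta)$. At each step, call a model *plausible* if its log-likelihood is within $b$ of the maximum over $\Theta$. Let $\lambda$ be a plausible model of largest value. Pull an arm with
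$$T_i<b'\min\{\eta_i,\ A/\Delta_i(\lambda)^2\}.$$
If there is none, *fall back* to the best arm of $\lambda$.

*Safety.* Let $\theta$ be the true model, not necessarily the target. By Ville's inequality, $\theta$ is always plausible except with probability $me^{-b}$. By Lemma 2, every plausible model always satisfies $\|\lambda-\theta\|_T^2\le12b$, except with probability $me^{-b}$. These probabilities sum to $1/n$.

Outside these events, $\Delta_i\le\Delta_i(\lambda)+\Gamma_i$, so the pulled arm satisfies $\sqrt{T_i}\,\Delta_i\le\sqrt{Ab'}+\sqrt{12b}$. Since $\sqrt{12}<4$, the algorithm is $A^+$-safe for large $n$.

*Regret when $\theta=\tilde\theta$.* A fallback requires $T_1\ge Ab'/\Delta_1(\lambda)^2$. Since $b'\ge L+4\sqrt L$, we then have
$$AL\big(G+\Delta_1(\lambda)^{-2}\big)\le n(1/L+L/b')<n.$$
So $\lambda$ is an alternative, and (1) gives $\|\lambda-\theta\|_T^2\ge2b'$. By Lemma 2, the probability of any fallback is at most $me^{-(b'-b)^2/(4b')}\le1/L$.

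Without a fallback, $T_{i,n}\le b'\eta_i+1$. With one, we use safety. Thus $R_n(\theta)\le b'c_A(\theta)+K+A^+H+1$. Since $H\ge K-1$, this proves (i).

For (ii), first pull each arm $\lceil\sqrt L\rceil$ times, and take the maximum-likelihood model as the target. These pulls respect safety and cost $o(L)$. The target is wrong with probability $o(1)$, and by safety this event also contributes $o(L)$ to the regret. ∎

## C Proofs of Section 3.3

We work under the hypotheses of Theorem 3, so $d\le\beta\le32L$. Call a step *good* if $\|\hat\theta-\theta\|_T^2\le d$ before the pull. Let $\eta$ be optimal for $c_A(\theta,\Lambda)$, and put
$$x_i=3\beta\eta_i,\qquad V=\sum_{i\ne1}x_i\Delta_i=3\beta\,c_A(\theta,\Lambda).$$

**Lemma 5.** At a good step, an arm pulled by rule 1 or 2 has $T_i\Delta_i^2\le54Ad$. If neither rule applies, then arm 1 is closed and every open arm satisfies
$$w_i<\hat\Delta_i\le\Delta_i\le9\hat\Delta_i. \tag{3}$$

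**Lemma 6.** If $n\ge2ALG$, then at a good step that uses rule 4,
$$\sum_{i\text{ open},\ T_i<x_i}x_i(\mu_i(\lambda)-\hat\mu_i)^2\ge\beta .$$

*Proof of Lemma 5.* At a good step, $\mu_*(\lambda)\ge\mu_*(\theta)$ and $|\hat\mu_i-\mu_i(\theta)|\le w_i$. Consequently,
$$\Delta_i\le\hat g_i+w_i,\qquad \Delta_i-2w_i-2w_1\le\hat\Delta_i\le\Delta_i. \tag{4}$$
Under rule 1, this gives $T_i\Delta_i^2\le(\sqrt a+1)^2d\le54Ad$.

Suppose that rule 1 does not apply. Then $w_i\le\hat g_i/2$ for all $i$. With $g_i=\mu_*(\lambda)-\mu_i(\theta)$, we obtain
$$\hat g_i/2\le g_i\le3\hat g_i/2. \tag{5}$$
Since $g_i\ge g_1$, it follows that $\hat g_i\ge\hat g_1/3$. So if arm 1 is closed and arm $i$ is open, then $T_i<9T_1$, and hence $w_1\le3w_i$.

If arm 1 is open, it is eligible for rule 2 because $\hat\Delta_1\le0$. The arm $i$ chosen by that rule then has $w_1\le w_i$. In either case, (4) shows that an arm chosen by rule 2 has $\Delta_i\le9w_i$, so $T_i\Delta_i^2\le81d$.

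If rule 2 does not apply either, arm 1 must be closed. Every open arm then has $\hat\Delta_i>w_i\ge w_1/3$, and (4) gives (3). ∎

*Proof of Lemma 6.* Arm 1 is closed, so
$$\Delta_1(\lambda)\ge\hat g_1-\sqrt{\beta/T_1}\ge(\sqrt a-1)\sqrt{\beta/n}.$$
Thus $AL/\Delta_1(\lambda)^2<n/2$, and $\lambda$ is an alternative. Put $y_i=3\beta\min\{\eta_i,4A/g_i^2\}$. Lemma 4 gives $\|\lambda-\theta\|_y^2\ge6\beta$.

By (5), $y_i\le a\beta/\hat g_i^2$. Hence $y_i\le T_i$ for closed arms. Since rule 1 does not apply, we also have $y_i\le(\beta/d)T_i$ for all arms. Therefore $\|\hat\theta-\theta\|_y^2\le\beta$, and the triangle inequality yields
$$\|\lambda-\hat\theta\|_y^2\ge(\sqrt6-1)^2\beta\ge2\beta.$$
The arms with $y_i\le T_i$ contribute at most $\|\lambda-\hat\theta\|_T^2\le\beta$. All remaining arms are open and have $T_i<y_i\le x_i$. ∎

*Proof of Theorem 3.* Let $\mathcal E$ be the event that $\|\hat\theta-\theta\|_T^2\le\beta$ at all steps. Let $\mathcal F\subseteq\mathcal E$ be the event that all steps are good. By (2), $\mathbb P(\mathcal E^c)\le n^{-2}$ and $\mathbb P(\mathcal F^c)\le1/L$.

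*Safety.* On $\mathcal E$ we have $\mu_*(\lambda)\ge\mu_*(\theta)$. An optimal arm of $\lambda$ is always open, and all four rules pull open arms. Since $\Delta_i\le\hat g_i+\sqrt{\beta/T_i}$, we obtain
$$T_{i,n}\le(\sqrt a+1)^2\beta/\Delta_i^2+1\le54A\beta/\Delta_i^2 .$$
In particular, $\mathcal F^c$ contributes $O(AH)$ to the expected regret.

*Reduction to $Z$.* On $\mathcal F$, Lemma 5 shows that the initial pulls and rules 1 and 2 cost $O(AdH)$. Let $Z_n$ be the final value of $Z$. By (3), rule 4 costs at most $9Z_n$. Rule 3 pulls arm $i$ only when $1\le T_i<9Z_n/(K\Delta_i)$, so it also costs at most $9Z_n$ in total.

*Bounding $Z$.* Call a step *charged* if it is good, uses rule 4, and starts with $Z\ge V$. This is decided before the arm is drawn. At a charged step, rule 3 does not apply. By (3) and Lemma 4, every open arm therefore satisfies
$$T_i\ge\frac{V}{K\Delta_i}\ge\frac{x_i}K,\qquad T_i>\frac d{\Delta_i^2}\ge\frac{d\,x_i}{12A\beta}.$$
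So $T_i\ge x_i/Q$, where $Q=\min\{K,12A\beta/d\}$.

When a charged step draws an arm with $T_i<x_i$, award a credit of $x_i\Delta_i/T_i$. Each value of $T_i$ is credited at most once. The total credit is thus always at most
$$\sum_{i\ne1}x_i\Delta_i\sum_{s\ge1:\ x_i/Q\le s<x_i}\frac1s\ \le\ V(1+\log Q).$$

Let $W$ be the sum of the sampling weights at a charged step. It is positive by Lemma 6. Conditionally on the past, the expected increase of $Z$ is at most $\|\lambda-\hat\theta\|_T^2/W\le\beta/W$. By Lemma 6 and $\hat\Delta_i\le\Delta_i$, the expected credit is at least $\beta/W$. So the expected total increase of $Z$ over charged steps is at most $V(1+\log Q)$.

On $\mathcal F$, the uncharged steps add at most $V+1$ to $Z$. Hence
$$\mathbb E[Z_n\mathbf 1_{\mathcal F}]\le V(2+\log Q)+1.$$
Since $V=O(c_A(\theta,\Lambda)L)$ and $Q\le\min\{K,48AL\}$, the theorem follows. ∎

*Proof of Theorem 4.* We hide a path of a binary tree in the digits of the best mean. Safety forces the learner to pay for each level of the tree before it can read the next digit.

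*The models.* The arms are $\star$, $\diamond$, and the *leaves* $\{0,1\}^k$. Put
$$\varepsilon=\big(16\cdot2^kB\sqrt{BL}\big)^{-1},\qquad \gamma=\frac1{4k},\qquad s_j=\varepsilon^{j+1}.$$
For a binary string $u$, let $z(u)=3/4+\sum_{j=1}^{\lvert u\rvert}u_js_j$. The set $\Theta$ consists of the following models.

| Model | Arm $\star$ | Arm $\diamond$ | Leaves |
|---|---|---|---|
| $\theta^v$, for $v$ of length $k$ | $z(v)$ | $3/4-\gamma$ | $1/2$ |
| $\lambda^u$, for $u$ of length $0\le j<k$ | $z(u)$ | $z(u)+s_j$ | $0$ if the leaf extends $u$, else $1/2$ |

Under $\theta^v$, the leaves have gaps in $[1/4,3/8]$, and $\diamond$ has gap at least $\gamma$. Hence $H(\theta^v)\le6K$ and $G(\theta^v)\le\varepsilon^{-2}$. The hypothesis on $n$ reads $n\ge4BL\varepsilon^{-2k}$.

*The complexity.* For $\theta^v$, take $\eta=8$ on leaf $v$ and zero on the other suboptimal arms. Only the models $\lambda^u$ can be alternatives. If $u$ is a prefix of $v$, leaf $v$ contributes $2$ to (1). Otherwise $|z(u)-z(v)|\ge s_j/2$, where $j$ is the length of $u$, and arm $\star$ contributes at least $2$. So $c_8(\theta^v)\le3$.

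*One level of the tree.* Fix a $B$-safe algorithm. We may assume that its regret is at most $kL$ at every $\theta^v$, since otherwise we are done.

Let $u$ have length $j<k$, and put $\theta=\theta^{u0\cdots0}$. Stop just before a pull would make $T_\star$ exceed $BL/s_j^2$ or a leaf count exceed $16BL$, or at time $n$. Call this time $\tau$, and let $E$ be the event that $\star$ causes the stop. For a string $u'$, let $N_{u'}$ count the pulls, up to $\tau$, of leaves extending $u'$.

Safety at $\lambda^u$ gives $\mathbb P_{\lambda^u}(E)\le1/n$. On the safety event of $\theta$, no leaf count exceeds $16BL$, and $T_{\star,n}\ge3n/4>BL/s_j^2$. So $\mathbb P_\theta(E)\ge1-1/n$.

The models $\theta$ and $\lambda^u$ agree on $\star$ and differ by at most $2\gamma$ on $\diamond$. Also $\mathbb E_\theta T_{\diamond,n}\le kL/\gamma$. Lemma 1 gives
$$\tfrac14\,\mathbb E_\theta N_u+4\gamma kL\ge2L,$$
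so $\mathbb E_\theta N_u\ge4L$. One child $u'\in\{u0,u1\}$ therefore has $\mathbb E_\theta N_{u'}\ge2L$. Call it the *heavy* child.

Now let $v$ be any leaf extending $u$. The models $\theta^v$ and $\theta$ differ only on $\star$, by at most $2\varepsilon s_j$. The divergence between their stopped histories is at most $2BL\varepsilon^2$. By Pinsker's inequality, the total variation distance is at most $\varepsilon\sqrt{BL}$. Since $0\le N_{u'}\le16\cdot2^kBL$,
$$\mathbb E_{\theta^v}N_{u'}\ge2L-16\cdot2^kBL\cdot\varepsilon\sqrt{BL}=L.$$

*The hard path.* Start from the empty string and always move to the sibling of the heavy child. Let $v$ be the leaf reached. The $k$ heavy children have disjoint sets of leaves, and each set receives at least $L$ expected pulls under $\theta^v$. Each such pull costs at least $1/4$, so $R_n(\theta^v)\ge kL/4$. ∎

## D Proofs of Section 4

*Proof of Theorem 5.* Earlier episodes are independent of the current task, so they can be treated as internal randomness. Applying Theorem 1 to each episode proves (i).

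For (ii), if $M>n$, then *UCB* is $O(1)$-safe and has regret $O(HL)=O(H\log M)=O(KH\log L)$. Assume from now on that $M\le n$.

Let $\mathcal G$ be the event that every model occurs in the first $J_0$ episodes, and that the error in (2) never exceeds $\beta$ in those episodes. Since $m\le1/\rho_0$, Lemma 3 gives
$$\mathbb P(\mathcal G^c)\le\frac1{2n}+\frac{J_0}{n^2}.$$
On $\mathcal G$ we have $\Theta\subseteq\Lambda$.

*One visit.* Consider an initial episode $j$ with task $\lambda$ in which the error never exceeds $\beta$. The index of arm $i$ then lies between
$$\mu_i(\lambda)+6\sqrt{A\beta/T_i}\quad\text{and}\quad\mu_i(\lambda)+\sqrt{45A\beta/T_i}.$$
Hence $T_i^j\le46A\beta/\Delta_i(\lambda)^2$, which proves safety in the initial episodes.

Since $n\ge100A\beta G(\lambda)$, the best arm has already been pulled at least $n/2$ times at its last pull. Its index is then at most $\mu_*(\lambda)+\Delta_i(\lambda)$ for every suboptimal $i$. Comparing indices at that step gives
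$$T_i^j\ge9A\beta/\Delta_i(\lambda)^2\quad(i\ne i_*(\lambda)),\qquad T^j_{i_*(\lambda)}\ge n/2. \tag{6}$$

Let $\lambda'$ lie in the set stored for this episode, so that $\|\lambda'-\lambda\|_{T^j}^2\le4\beta$. By (6), the mean of each suboptimal arm differs between $\lambda$ and $\lambda'$ by at most a quarter of its gap. The best mean differs by at most a quarter of the smallest gap. Thus $\lambda'$ has the same best arm as $\lambda$, and $\Delta_i(\lambda')\le\frac32\Delta_i(\lambda)$.

*Stability of the program.* We show that $c_{9A}(\theta,\Lambda)\le4c_A(\theta)$ on $\mathcal G$. Let $\eta$ be optimal for $c_A(\theta)$. Let $\lambda'\in\Lambda$ be an alternative, stored for an episode $j$ with task $\lambda$. Then $i_*(\lambda)\ne i_*(\theta)$. Since $AL(G(\theta)+G(\lambda))<n$, the model $\lambda$ is an alternative in $\Theta$.

Put $y_i=\min\{\eta_i,A/\Delta_i(\lambda)^2\}$, so that $\|\lambda-\theta\|_y^2\ge2$. We have $T_i^j\ge8\beta y_i$ for every $i$. For $i\neq i_*(\lambda)$ this follows from (6). For $i=i_*(\lambda)$ it follows from $T^j_i\ge n/2\ge50A\beta/\Delta_i(\theta)^2$ and $\eta_i\le4A/\Delta_i(\theta)^2$.

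Therefore $\|\lambda'-\lambda\|_y^2\le1/2$, and the triangle inequality gives $\|\lambda'-\theta\|_y^2\ge1/2$. Also $\min\{4\eta_i,9A/\Delta_i(\lambda')^2\}\ge4y_i$. So $4\eta$ satisfies the constraint for $\lambda'$ with parameter $9A$, as claimed.

*Later episodes.* On $\mathcal G$, apply Theorem 3 conditionally on the initial episodes, with $\log(ML)=O(K\log L)$. Safety fails with probability at most $\mathbb P(\mathcal G^c)+n^{-2}\le1/n$. The event $\mathcal G^c$ adds at most $1$ to the expected regret. ∎

## E Related Work

**Asymptotic optimality.** Without a safety requirement, the optimal constant is due to Agrawal et al. (1989) and Graves and Lai (1997). Estimating the model and then tracking the solution of a program, as in Theorem 2(ii), is standard in that line of work (see Combes et al., 2017). Jun and Zhang (2020) and Wagenmaker and Foster (2023) give finite-time bounds relative to the Graves–Lai constant, with additional terms that depend on the geometry of the model set. Fan and Glynn (2021) show, in unstructured bandits, that optimizing the expected regret produces heavy regret tails.

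**Confidence-based algorithms.** The closest work is Tirinzoni et al. (2020). Their elimination algorithm uses information across arms and retains the *UCB* regret bound. They prove optimality for certain worst-case structures, and do not obtain it for general ones. Theorems 1–4 treat arbitrary model sets, with safe algorithms as the comparison class. Safety is stronger than their sub-UCB property, which concerns expected regret.

**Online covering.** The logarithmic potential in the proof of Theorem 3 and the halving adversary in the proof of Theorem 4 are classical ideas from online covering (Alon et al., 2009; Buchbinder and Naor, 2009). The new step is that safety imposes an online order on the constraints, although all models are known from the start.

**Transfer.** An initial phase whose length is set by the smallest task probability appears in Brunskill and Li (2013), who cluster tasks under a separation assumption. Theorem 5 requires no clustering. Kwon et al. (2022) study the number of episodes needed to learn a near-Bayes-optimal policy, without a guarantee in each episode.
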